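Claude

*Autonomous unpublished manuscript*

UDC 519.615  MATHEMATICS

# ON THE OPTIMALITY OF THE GRADIENT METHOD FOR EQUATIONS THAT ARE COERCIVE ONLY ALONG THE RESIDUAL

**Abstract.** Let $\|f''\|\le L$ on a Hilbert space, and let $f$ satisfy Al'ber's condition: its curvature in the direction of its own gradient is at least $\mu$. The gradient method then reaches relative accuracy $\varepsilon$ in $f$ within $O(\kappa\ln\varepsilon^{-1})$ steps, where $\kappa=L/\mu$. We prove that in infinite dimension the exponent of $\kappa$ cannot be lowered. For every $\alpha>0$, large $\kappa$ and small $\varepsilon$, any method using local information needs $c_\alpha\kappa^{1-\alpha}\ln\varepsilon^{-1}$ steps on some $C^\infty$ function of this class. The method may be randomized, parallel, and of any order.

---

Let $H$ be a real Hilbert space. We study the equation

$$F(x)=0,\qquad F=\nabla f,\quad f\in C^2(H),\quad \|f''\|\le L. \tag{1}$$

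Put $\Delta_\infty f=(f''\nabla f,\nabla f)$; this is Aronsson's operator [3].

The theory of steepest descent founded by Kantorovich [2] assumes that $(f''h,h)\ge\mu\|h\|^2$ for all $h$. Al'ber [1] observed that geometric convergence survives when this is required of one vector only, the residual:

$$\Delta_\infty f\ge\mu\|\nabla f\|^2\quad\text{on }H. \tag{2}$$

This is his condition (9), with the positive sign. It says that $e^{\mu t}\|F(x(t))\|$ does not increase along any trajectory of $dx/dt=-F(x)$. Denote the class defined by (1), (2) by $\mathcal A(\mu,L)$, and put $\kappa=L/\mu$.

Does the weaker hypothesis leave room for faster methods? For strongly convex $f$, the factor $\kappa$ in the cost of the gradient method can be replaced by $\sqrt\kappa$, and by nothing smaller [4, 5]. Acceleration is also possible under certain nonconvex conditions tying the gradient to the position of the minimizer [8, 9], and asymptotically near a solution [10]. Under Polyak's inequality [6] alone, Yue, Fang and Lin [7] proved that deterministic first-order methods need order $\kappa\ln\varepsilon^{-1}$ steps.

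The class $\mathcal A(\mu,L)$ lies between the strongly convex class and Polyak's class. For quadratic $f$ it gives the same spectral gap as strong convexity. The bound of [7] does not pass to a subclass, and we know of no lower bound for $\mathcal A(\mu,L)$ above the one inherited from convex functions, of order $\sqrt\kappa\ln\varepsilon^{-1}$.

We show here that the exact exponent of $\kappa$ is $1$. The proof is recursive: many copies of a hard function of the class are assembled into a harder one.

**1.** We begin with the upper estimate. The convergence of trajectories is Al'ber's result, and the last step is Polyak's. For the constancy of $f$ on the solution set, compare [11].

**Theorem 1.** *Let $f\in\mathcal A(\mu,L)$. Then $f$ attains its minimum $f_*$, and*

$$\|F(x)\|^2\ge2\mu\,(f(x)-f_*). \tag{3}$$

*The process $x^{k+1}=x^k-F(x^k)/L$ satisfies $f(x^k)-f_*\le(1-1/\kappa)^k(f(x^0)-f_*)$.*

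**Proof.** By (2), the trajectory from $x$ converges, locally uniformly in $x$, to a solution $\xi(x)$. Moreover,

$$\|x-\xi(x)\|\le\|F(x)\|/\mu,\qquad 0\le f(x)-f(\xi(x))\le\|F(x)\|^2/(2\mu).$$

Let $\xi,\xi'$ be solutions sufficiently near a given one, and put $d=\|\xi-\xi'\|$. By continuity of $f''$, their midpoint has residual at most $\mu d/10$. Hence some solution lies within $0.6d$ of both. Repeating this $k$ times gives $|f(\xi)-f(\xi')|\le L\,2^k(0.6^kd)^2\to0$.

Thus $f(\xi(x))$ is locally constant, hence constant, and (3) follows. Finally, each step lowers $f$ by at least $\|F\|^2/(2L)$. ∎

**Definition 1.** A **local method** works in rounds. In each round it names finitely many points of $H$, depending measurably on a random seed and on earlier answers. At each point it receives an answer determined by the germ of $f$ there, for example all derivatives. An output counts as a named point.

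**Theorem 2.** *Let $\dim H=\infty$. There is an absolute constant $\varepsilon_0>0$, and for each $\alpha\in(0,1)$ there are $c_\alpha,\kappa_\alpha>0$, with the following property. Let $\kappa\ge\kappa_\alpha$ and $0<\varepsilon\le\varepsilon_0$. For every local method there is a function $f\in\mathcal A(\mu,L)\cap C^\infty$, with $F(0)\neq0$, such that with probability at least $0.99$ every point $x$ named in the first*

$$c_\alpha\,\kappa^{1-\alpha}\ln\varepsilon^{-1}$$

*rounds satisfies both inequalities:*

1) $f(x)-f_*\ge\varepsilon\,(f(0)-f_*)$;

2) $\|F(x)\|\ge\varepsilon\|F(0)\|$.

The proof occupies items 2–8. Until its last paragraph, $\mu$ and $\kappa$ denote free parameters.

**2.** We use a form of the resisting oracle of Nemirovsky and Yudin [4] and of the robust zero-chains of [12, 13].

**Definition 2.** Let $G$ be a function on a finite-dimensional Euclidean space $E$. A **chain of length $N$** for $G$ consists of orthogonal projections $0=P_0\le P_1\le\dots\le P_N$ and a number $\eta>0$ such that, for each $m<N$, the value of $G$ on

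$$O_m=\{x:\|x-P_mx\|<\eta\}$$

depends only on $P_{m+1}x$. The points of $O_{N-1}$ are called **accessible**.

**Lemma 1.** *Let $G$ have a chain of length $N$, and let $\dim H=\infty$. For every local method there is a linear isometry $U:E\to H$ with the following property. On $f=G\circ U^*$, with probability at least $0.99$, the point $U^*x$ is accessible for every $x$ named in the first $N$ rounds.*

**Proof.** Put $P_{N+1}=I$. We define $U$ successively on the ranges $E_j$ of $P_j-P_{j-1}$, $j=1,\dots,N+1$.

Suppose it is defined on $E_1,\dots,E_{j-1}$. Answer each round $i<j$ using the function $G(P_iU^*x)$. This determines the random points of the first $\min(j,N)$ rounds. The components of a vector along an orthonormal sequence tend to zero. We can therefore choose $UE_j$, orthogonal to the earlier images, so that with probability at least $1-0.01/(N+1)$ all these points have projections on it of norm less than $\eta/(N+1)$.

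When all these events occur, a point $x$ of round $i$ has $U^*x\in O_{i-1}$. Near such a point $f=G\circ P_iU^*$, so the simulated run is the true run. ∎

**3.** Let $\mathcal G(\kappa,N)$ be the set of functions $G\in\mathcal A(1,\kappa)\cap C^\infty$, on finite-dimensional spaces, such that

$$\min G=0,\qquad G(0)=1,\qquad\|\nabla G(0)\|\le7,$$

and such that $G$ has a chain of length $N$ with $G\ge1/2$ at all accessible points. For example, $(z-1)^2\in\mathcal G(2,1)$.

Given such a $G$ and $\lambda\ge4$, put $g(z)=G(\sqrt\lambda z)$. By (3) and the bound on $G''$,

$$\Delta_\infty g\ge\lambda\|\nabla g\|^2,\qquad 2\lambda g\le\|\nabla g\|^2\le2\lambda\kappa g. \tag{4}$$

Fix a smooth convex function $h$ with $h=0$ on $(-\infty,1/4]$, $h'=1$ on $[3/8,\infty)$, and $h''\ge h'$ wherever $h'\le1/2$. We consider functions of the form

$$\Phi(X,z)=B(X)+\sum_i\rho_i^2\,h\big(g(z_i/\rho_i)+t_i(X)\big),\qquad t_i\ge-9/8, \tag{5}$$

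where $X$ is a Euclidean variable, $z_i\in E$ and $\rho_i>0$.

We call the $i$-th summand a *lock*. While $g\ge1/2$ and $|t_i|\le1/8$, it equals $\rho_i^2(g+t_i+\mathrm{const})$. It can therefore cancel the dependence of $B$ on a variable until $g$ has been lowered. If $t_i=-1$, it vanishes near $z_i=0$.

Let $a_i\in[0,1]$ be the value of $h'$ in the $i$-th lock, so that $\nabla_X\Phi=\nabla B+\sum\rho_i^2a_i\nabla t_i$.

**Lemma 2.** *For $0<\mu\le1$ we have $\Delta_\infty\Phi-\mu\|\nabla\Phi\|^2\ge R(\nabla_X\Phi)$, where*

$$R(v)=B''(v,v)-\mu\|v\|^2+\sum_i\rho_i^2a_i\Big[\lambda_ia_i^2-|t_i''(v,v)|-(\nabla t_i,v)^2-\mu_i^2\Big]. \tag{6}$$

*Here $\lambda_i=\lambda/2$ if $t_i\le1/8$ and $\lambda_i=0$ otherwise; $\mu_i=\mu$ if $a_i<1$ and $\mu_i=0$ otherwise. Also, with an absolute constant $C$,*

$$\|\Phi''\|\le C\lambda\kappa+C\sup_{X,\ \|v\|\le1}\Big(|B''(v,v)|+\sum_i\rho_i^2\big[|t_i''(v,v)|+(\nabla t_i,v)^2\big]\Big). \tag{7}$$

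**Proof.** Omit the index $i$, and put $m=\|\nabla g\|^2$, $v=\nabla_X\Phi$, $\dot t=(\nabla t,v)$. The squared norm of $\nabla_z\Phi$ is $\rho^2a^2m$. The lock contributes to $\Delta_\infty\Phi$ the amount

$$\rho^2\big[a^3\Delta_\infty g+h''\,(am+\dot t)^2+a\,t''(v,v)\big].$$

By (4), half of $a^3\Delta_\infty g$ is at least $\lambda_ia^3$. Indeed, $a>0$ and $t\le1/8$ imply $g>1/8$, hence $m\ge1$.

If $a\ge1/2$, the other half is at least $\mu a^2m$. If $a<1/2$, then

$$h''(am+\dot t)^2\ge\tfrac12a^3m^2-a\dot t^2\ge\mu a^2m-a\mu^2-a\dot t^2.$$

This proves the first assertion. For (7), note that $h''\ne0$ implies $g\le3/2$, hence $m\le3\lambda\kappa$. ∎

We fix two smooth cutoffs with values in $[0,1]$:

- $\beta$ is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$;
- $\zeta$ is $1$ near $0$ and is supported in $[-c_0,c_0]$, where the absolute constant $c_0\le1/12$ is chosen in item 5.

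**4.** The main step multiplies the length of the chain by $n$ and the condition number by only $O(n\ln n)$.

**Lemma 3.** *There is an absolute constant $C_*$ such that, for all large integers $n$ and all $\kappa\ge\kappa(n)$,*

$$\mathcal G(\kappa,N)\ne\varnothing\quad\Longrightarrow\quad\mathcal G(C_*\kappa\,n\ln n,\ nN)\ne\varnothing.$$

We shall build a valley of nearly constant slope which bends $n$ times, each time into a new coordinate. Each bend grows exponentially from a very small size, and at every size a lock of that size conceals its direction. A trajectory in the valley meets only the smallest locks, which hardly change its speed. A method that jumps ahead meets a larger lock, which is just as hard to open.

The proof takes items 4–7. We choose, in this order, absolute constants $c_0$ (small), $\gamma$ (small) and $\lambda$ (large), and then take $n$ large. In items 4 and 5, the constants $C,c>0$ do not depend on $\gamma,\lambda,n,G$. Put

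$$\ell=\lceil2\ln n\rceil,\qquad\delta=e^{-\ell},\qquad\Lambda=16n\ell,\qquad\mu=\frac\gamma{8\Lambda},\qquad s_k=2k\ell .$$

The Euclidean variable is $X=(s/\sqrt\gamma,\,y_1,\dots,y_n)$. We describe a vector $v$ by the corresponding rates $\dot s,\dot y_k$. Thus $\|v\|^2=\dot s^2/\gamma+\sum\dot y_k^2$, and the gradient of a function $B$ has $\dot s=\gamma B_s$. Let

$$Q=\{-2\le s\le\Lambda+2,\ |y_k|\le9\ \text{for all }k\}.$$

Take a smooth nondecreasing function $r(\tau)$ equal to $\delta$ for $\tau\le-\ell-1$, to $e^\tau$ on $[-\ell+1,1]$, and to $e^2$ for $\tau\ge3$. We require $|r^{(i)}|\le Cr$ for $i\le3$. Define

$$\Pi(\tau,y)=r(\tau)\,w(u)+\tfrac12u^2,\qquad u=y-r(\tau)+\delta,\qquad w(u)=\sqrt{u^2+\delta^2},$$

$$\sigma(s)=\int_0^s\Big(1+\gamma\sum_kr'(\varsigma-s_k)^2\Big)^{1/2}d\varsigma,\qquad V(\sigma)=\frac{(\sigma(\Lambda)-\sigma)^2}{4\Lambda},$$

$$B=V(\sigma(s))+\sum_{k=1}^n\Pi(s-s_k,\,y_k).$$

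Up to a constant factor, $\sigma$ is arc length along the bottom of the valley. We have $\sigma(s)=s+O(n)$, $V''=4\mu/\gamma$, and

$$1/4\le-V'\le1/2+o(1)\qquad(-2\le s\le\Lambda/2).$$

The $k$-th *window* is the set $-\ell-2\le s-s_k\le3$. The windows are disjoint, and the $k$-th summand of $B$ depends on $s$ only inside its own window.

Let $X\in Q$ lie in the $k$-th window, and let $v=\nabla B$. Write $\tau=s-s_k$, $y=y_k$, and

$$p=\dot y=rw'+u,\qquad q=p-r'\dot s .$$

Then $B_s=V'\sigma'+r'(w-p)$, so $|\dot s|\le C\gamma$. Also

$$\sigma''=\gamma r'r''/\sigma',\qquad q=\sigma'^2p-\gamma r'\sigma'V'-\gamma r'^2w .$$

These identities give $V'\sigma''+r''(w-p)=r''(w-q)/\sigma'^2$. The variables $s,y$ therefore contribute to $B''(v,v)$ the amount

$$V''\sigma'^2\dot s^2+(1+rw'')q^2+2r'w'\dot s\,q+\frac{r''(w-q)}{\sigma'^2}\,\dot s^2. \tag{8}$$

The last two terms are at most $C\gamma r(|q|+w)$ in modulus. There are two cases.

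- If $|u|\ge\delta$, then $|q|\ge r/2+|u|$ and $w\le2|q|$. For small $\gamma$ these terms are at most $q^2/2$.
- If $|u|\le\delta$, then $w\le2\delta$ and $w''\ge1/(3\delta)$. Their sum with $rw''q^2$ is at least $-C\delta$.

Thus (8) is at least $4\mu\dot s^2/\gamma+q^2/2-C\delta$. Further, $p^2\le2q^2+\dot s^2/\gamma$, and $\Pi_{yy}\ge1$ for the other coordinates. Hence

$$B''(v,v)-\mu\|v\|^2\ge2\mu\gamma B_s^2+q^2/4-C\delta .$$

Since $|B_s-V'\sigma'|\le C(|q|+\gamma+\delta)$, either $|B_s|\ge1/8$ or $|q|\ge c$. For large $n$ we obtain

$$B''(v,v)-\mu\|v\|^2\ge\frac{\mu\gamma}{32}+\frac{q^2}8-C\delta,\qquad v=\nabla B. \tag{9}$$

**5.** We now attach the locks. On the set $|y|\le r/4$ we have $3r/4\le|u|+\delta\le Cr$. Since $|w^{(i)}|\le C(|u|+\delta)^{1-i}$ for $i\le3$, it follows that on this set

$$|\partial_\tau^{\,i}\partial_y^{\,l}\Pi|\le Cr^{2-l}\quad(i+l\le3),\qquad q^2\ge r^2/4-C\delta. \tag{10}$$

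For the last inequality, use $|q|\ge r/2$ if $|u|\ge\delta$, and $r\le3\delta$ otherwise.

Take a smooth $\pi\ge0$, supported in $[-2/3,2/3]$, with $\sum_{j\in\mathbb Z}\pi(\tau-j)=1$. Take a smooth $\omega$ with values in $[0,1]$, equal to $1$ on that interval and supported in $[-3/4,3/4]$. For integers $-\ell-1\le j\le0$ put

$$M_j(\tau,y)=\pi(\tau-j)\,\zeta(e^{-j}y)\,\big[\Pi(\tau,0)-\Pi(\tau,y)\big],$$

and put

$$M_*(\tau,y)=\sum_{j\le-\ell-2}\pi(\tau-j)\,\zeta(y/\delta)\,\big[\Pi(\tau,0)-\Pi(\tau,y)\big].$$

For $\tau\le1/3$ and sufficiently small $|y|$,

$$\Pi(\tau,y)+M_*+\sum_jM_j=\Pi(\tau,0). \tag{11}$$

When $|\tau-j|\le1$ we have $e^{j-1}\le r\le e^{j+2}$. Hence the supports of $M_j$, $M_*$ and $\omega(\tau-j)\zeta(e^{-j}y)$ lie in $\{|y|\le r/4\}$. By (10) we can fix $c_0$ so that

$$|M_j|\le e^{2j}/8,\qquad|\partial_\tau M_0|\le1/8 .$$

Define $\Phi$ by (5), with $B$ replaced by $B_1=B+\sum_kM_*(s-s_k,y_k)\ge0$. There is one lock for each pair $i=(k,j)$; it belongs to *stage* $k$. Its data are $\rho_i=e^j$ and

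$$t_i=-1+T_i+e^{-2j}M_j(s-s_k,y_k),\qquad T_i=\omega(s-s_k-j)\,\zeta(e^{-j}y_k)+2\beta(s/\Lambda).$$

Note that $\sum\rho_i^2\le2n$. We claim that, for this function,

$$R(\nabla_X\Phi)\ge0\qquad(X\in Q). \tag{12}$$

The functions $M_*$ are supported where $r=\delta$ and $|y|\le\delta$. There the $y$-velocity is $O(\delta)$, and each of them changes $R$ by $O(\delta^2)$. The terms $\mu_i^2$ total at most $2n\mu^2$. The quantities $\delta$, $n\delta^2$ and $n\mu^2$ are all $o(\mu)$. We distinguish three cases.

*a) The point lies in the $k$-th window.* Here all $t_i\le1/8$. If $|y_k|>r/4$, all $t_i$ are locally constant, and (9) suffices.

Otherwise at most two of them are not locally constant. Let $a$ be the largest of the corresponding $a_i$, or $0$ if there are none. These locks change $\dot s$ by $O(ar^2)$ and $\dot y_k$ by $O(ar)$. By (10),

$$\dot s=O(1),\quad\dot y_k=O(r),\quad B_{ss}=O(1),\quad B_{sy_k}=O(r),\quad B_{y_ky_k}=O(1).$$

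So the left side of (9) changes by $O(ar^2)$. Also $(\nabla t_i,v)$ and $t_i''(v,v)$ are $O(1)$. From (6), (9) and (10),

$$R\ge\frac{\mu\gamma}{32}-o(\mu)+r^2\Big(\frac1{32}-Ca+c\lambda a^3\Big).$$

For a sufficiently large absolute $\lambda$, the bracket is nonnegative for all $a\in[0,1]$.

*b) $s\le\Lambda/2$, outside the windows.* Here $B_1$ is a sum of functions of one variable, and $t_i=-1+2\beta(s/\Lambda)$. Thus $\Phi_s=V'+O(n/\Lambda)$, so that $1/8\le|\Phi_s|\le1$. Consequently

$$R\ge3\mu\gamma/64-Cn/\Lambda^2-o(\mu)>0 .$$

*c) $s\ge\Lambda/2$.* Here $t_i=1$, $a_i=1$ and $B_1''\ge\mu I$, so $R\ge0$.

This proves (12).

**6.** A method could still set $s$ far ahead and work on several stages at once. We prevent this by a wall. Constants in this item may depend on $n$, but not on $G$.

Choose smooth functions as follows:

- $J$ is convex, zero on $(-\infty,0]$, positive on $(0,\infty)$, and $J''=1$ on $[1,\infty)$;
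- $A$ is zero on $(-\infty,0]$, has $A'>0$ on $(0,2\Lambda)$, and is constant afterwards;
- $\psi$ is nonincreasing, equals $1$ for $y\le1/4$ and $0$ for $y\ge1/2$, and equals $\exp(-1/(1/2-y))$ just to the left of $1/2$.

Put

$$D=J(-s-1)+J(s-\Lambda-1)+\sum_k\big[J(y_k-8)+J(-y_k-8)+A(s-s_k)\psi(y_k)\big].$$

Its sublevel sets are compact and its Hessian is bounded.

We have $\nabla D\ne0$ wherever $D>0$. Indeed, if $|y_k|>8$ then $D_{y_k}\ne0$, and if $s<-1$ then $D_s<0$. In the remaining case $D_s>0$.

In any coordinate of sufficiently large modulus, $D$ splits off a quadratic function with Euclidean second derivative at least $\gamma$. The partial derivatives in the other coordinates are bounded. Hence $\Delta_\infty D\ge\gamma\|\nabla D\|^2-C$, and there is $D_1>1$ such that

$$\Delta_\infty D\ge\mu\|\nabla D\|^2+1\qquad(D\ge D_1). \tag{13}$$

Choose $d\in(0,1/4)$ with $\{D\le4d\}\subset Q$ and $A(1/4)>4d$. We claim that, for small enough $d$ and all values $a_i\in[0,1]$,

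$$(\nabla_X\Phi,\nabla D)\ge c>0\qquad(d\le D\le2d). \tag{14}$$

By compactness, it suffices to check that the gradient of each positive summand of $D$ has positive product with $\nabla_X\Phi$. For the summands $J$ this follows from the signs of $V'$ and $p$.

For the summand $A\psi$, put $\tau=s-s_k>0$ and $y=y_k<1/2$. The product is

$$\gamma\Phi_sA'\psi+\Phi_yA\psi'.$$

Here $u\le-1/4$, and $\Phi_y=p\le-1/4$ wherever $\psi'\neq0$. So the second term is at least $A|\psi'|/4$.

- If $\tau\le1/4$, then $r'=r\ge1$ and $\Pi_\tau=r'(w-p)>1.2$. Only the lock $(k,0)$ depends on $s$. Hence $\Phi_s\ge1.2-0.6-1/8>0$, and the product is positive.
- If $\tau\ge1/4$, then $\psi\le2d/A(1/4)$. For small $d$ the ratio $|\psi'|/\psi$ is as large as we please, whereas $\Phi_s$ and $A'/A$ are bounded. The product is again positive.

This proves (14).

We next use the usual barrier device of composing with a rapidly growing function. Take a smooth convex $\varphi$, zero on $(-\infty,d]$ and affine near $+\infty$, such that

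$$\varphi''\ge W\varphi'\ \text{ on }[d,D_1],\qquad\varphi'(2d)\ge W,\qquad\varphi(2d)\ge\Lambda .$$

The constant $W$ will be large. On $(d,D_1]$ one can take for $\varphi'(t)$ a large multiple of $\exp(Wt-1/(t-d))$.

Let $\chi,\chi_1$ be smooth functions with values in $[0,1]$. The first is $1$ up to $2d$ and $0$ from $3d$ on. The second is $1$ up to $3d$ and $0$ from $4d$ on. Define

$$\Psi=\chi(D)B_1+\varphi(D)+\sum_i\rho_i^2\,h\big(g(z_i/\rho_i)+\tilde t_i\big),$$

$$\tilde t_i=-1+\chi_1(D)\,T_i+\chi(D)\,e^{-2j}M_j(s-s_k,y_k).$$

This function has the form (5), and it equals $\Phi+\varphi(D)$ where $D\le2d$. Write

$$v=\nabla_X\Psi=v_0+\varphi'\nabla D .$$

The vector $v_0$ is bounded independently of $W$. The expression (6) for $\Psi$ is

$$R_0(v)+\varphi'D''(v,v)+\varphi''(\nabla D,v)^2,$$

where $R_0$ is the expression (6) for $\Psi-\varphi(D)$. We check that it is nonnegative.

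- For $D\le d$, this is (12).
- For $d\le D\le2d$, we have $R_0(v_0)\ge0$ by (12). So the first two terms are at least $-C\varphi'(1+\varphi')^2$. By (14), the third is at least $cW\varphi'(1+\varphi')^2$.
- For $2d\le D\le D_1$, we have $\varphi'\ge W$ and $\|\nabla D\|\ge c$. The first two terms are at least $-C\varphi'^3$, and for large $W$ the third is at least $cW\varphi'^3$.
- For $D\ge D_1$, we have $v_0=0$ and $\tilde t_i=-1$. By (13), the expression is at least $1-2n\mu^2>0$.

Fixing $W$ large and applying Lemma 2, we obtain everywhere

$$\Delta_\infty\Psi\ge\mu\|\nabla\Psi\|^2,\qquad\|\Psi''\|\le C_0\kappa+C(n), \tag{15}$$

where $C_0$ is absolute.

**7.** We construct a chain for $\Psi$. For $1\le k\le n$ and $0\le m<N$, let the projection with index $(k-1)N+m$ retain:

- the variables $s,y_1,\dots,y_{k-1}$;
- all $z_i$ of stages less than $k$;
- the component $P_mz_i$ of each $z_i$ of stage $k$.

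Let the last projection be $I$.

Consider points sufficiently close to the range of the projection with index $(k-1)N+m$. There $y_l$ is small for $l\ge k$, so $D$ does not depend on these variables. If $s\ge s_k+1/4$, then $D>4d$. This has three consequences.

First, for stages greater than $k$ we have $\tilde t_i=-1$ and $z_i$ is small. These locks vanish.

Second, on the support of $\chi(D)$ the later windows have not begun. By (11), $B_1$ does not depend there on $y_l$ for $l>k$.

Third, in the locks of stage $k$ we have $g\ge1/2$, and $g$ depends only on $P_{m+1}z_i$. Where $\chi(D)\pi(s-s_k-j)\ne0$, we have $\tilde t_i=\chi e^{-2j}M_j$, so the lock equals

$$\rho_i^2(g+\mathrm{const})+\chi(D)M_j .$$

Elsewhere the lock does not depend on $y_k$. By (11), $\Psi$ does not depend on $y_k$.

Thus $\Psi$ depends only on the next projection. Replacing the projection of index $0$ by zero preserves this property. We have obtained a chain of length $nN$.

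At an accessible point $y_n$ is small. Either $D>2d$, and then $\Psi\ge\Lambda$; or $s\le s_n+1/4$, and then

$$\Psi\ge V\ge(49/64-o(1))\,\Lambda/4 .$$

On the other hand, $\Psi(0)=(1+o(1))\Lambda/4$ and $\|\nabla\Psi(0)\|^2\le\gamma$. Taking $s=\Lambda$, $y_k=e^2-\delta$ and $g=0$ in all locks shows that $0\le\min\Psi\le Cn=o(\Lambda)$.

Put $\Psi_0=\Psi(0)-\min\Psi$ and

$$\widetilde G(x)=\frac{\Psi\big(\sqrt{\Psi_0/\mu}\;x\big)-\min\Psi}{\Psi_0}.$$

Then $\widetilde G\ge1/2$ at accessible points, and $\|\nabla\widetilde G(0)\|^2\le\gamma/(\mu\Psi_0)\le40$. By (15), $\widetilde G\in\mathcal A\big(1,(C_0\kappa+C(n))/\mu\big)$. Since $1/\mu=O(n\ln n)$, Lemma 3 follows, with $\kappa(n)=\max(2,C(n))$. ∎

**8.** It remains to obtain the factor $\ln\varepsilon^{-1}$. As in [7], we use a succession of problems on geometrically decreasing scales.

**Lemma 4.** *There are absolute constants $\theta\in(0,1/2)$ and $C_1$ with the following property. If $\mathcal G(\kappa,N)\ne\varnothing$, then for each integer $K\ge1$ there is a $C^\infty$ function $\Phi\in\mathcal A(1/4,C_1\kappa)$, on a finite-dimensional space, with a chain of length $KN$ such that:*

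1) *$\Phi-\min\Phi\ge\theta^{2K}$ at accessible points;*

2) *$\Phi(0)-\min\Phi\le C_1$ and $\|\nabla\Phi(0)\|\le C_1$.*

**Proof.** We choose a large $S$, then a small $\theta$, then a large $\lambda$. Put

$$b(u)=\tfrac12(u-S)^2,\qquad M(u)=\zeta(Su)\,\big(b(0)-b(u)\big),$$

so that $|M|\le1/8$. Let $X=(y_1,\dots,y_K)$, $\rho_k=\theta^k$, $u_k=y_k/\rho_k$ and $u_0=S$. Write $\beta_k=\beta(u_k/S)$. In (5) take

$$B=\sum_{k=1}^K\rho_k^2\big[b(u_k)+(1-\beta_{k-1})M(u_k)\big],$$

$$t_k=-1+\beta(2u_{k-1}/S)+\beta_{k-1}M(u_k)+\beta_k .$$

Each summand involves only two neighboring variables $y_k$, so (7) gives $\|\Phi''\|\le C_1\kappa$.

Take $\mu=1/4$, and write (6) as $\sum\rho_k^2R_k$, assigning $-\mu\dot y_k^2$ to the $k$-th summand. Along $\nabla_X\Phi$ we have $\dot u_k=u_k-S+O(1)$. Except in $b$, the dependence on $u_k$ is confined to $|u_k|\le S$. Hence always $R_k\ge-C$, with $C$ depending only on $S$.

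If $u_{k-1},u_k\ge S/2$, then $t_k=1$, its derivatives vanish, and $R_k=\frac34\dot u_k^2\ge0$.

Now let $u_{k-1}\ge S/2>u_k$. Then $t_k=M(u_k)+\beta_k$ and

$$\dot u_k=u_k-S+a_kt_k'+O(\theta^2).$$

Off the support of $M$, the first two derivatives of $t_k$ in $u_k$ are $O(1/S)$. This gives $R_k\ge\dot u_k^2/2-1\ge1$ for large $S$ and small $\theta$. On the support of $M$ we have $t_k\le1/8$, and

$$R_k\ge\tfrac34(S-2)^2-Ca_k+\tfrac12\lambda a_k^3\ge1$$

for large $\lambda$.

Apply this to the first $k$ with $u_k<S/2$, if there is one. For small $\theta$ its contribution, at least $\rho_k^2$, outweighs all later ones. Thus $R\ge0$ everywhere.

For the chain, let the projection with index $(k-1)N+m$ retain $y_l,z_l$ for $l<k$, together with $P_mz_k$. Let the last projection be $I$. Near the range of the former, the summands with $l>k$ are constant. The $k$-th summand does not depend on the small variable $u_k$. Indeed, if $\beta_{k-1}\ne0$, then $t_k=\beta_{k-1}M$, the lock is affine in $t_k$, and $b+M=b(0)$. If $\beta_{k-1}=0$, the lock does not involve $u_k$, and again $b+M=b(0)$.

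Taking all $u_k=S$ and $g=0$ gives $\min\Phi\le h(1)\sum\rho_k^2$, where $h(1)\le1$. At an accessible point there is a first $k$ with $u_k<S/2$. Earlier summands are at least $h(1)\rho_l^2$, and later ones are nonnegative. Therefore

$$\Phi-\min\Phi\ge\rho_k^2(S^2/8-2)\ge\theta^{2K}.$$

Finally, $\Phi\ge0$, $\Phi(0)\le S^2$, and $\|\nabla\Phi(0)\|=\theta\|\nabla g(0)\|\le7\sqrt\lambda$. ∎

**Proof of Theorem 2.** Fix a large $n$ with $n\ge(C_*n\ln n)^{1-\alpha}$. Starting from $(z-1)^2$ and iterating Lemma 3, we obtain

$$\mathcal G(\kappa_j,n^j)\ne\varnothing,\qquad\kappa_j=\kappa(n)\,(C_*n\ln n)^j .$$

Take the largest $j$ with $4C_1\kappa_j\le L/\mu$. Then $n^j\ge c\,(L/\mu)^{1-\alpha}$, with $c$ depending only on $\alpha$.

Apply Lemma 4 with $K=\lfloor c_1\ln\varepsilon^{-1}\rfloor$. The absolute constants $c_1$ and $\varepsilon_0$ can be chosen so that, for $\varepsilon\le\varepsilon_0$, we have $K\ge1$ and $\theta^{2K}\ge2C_1\varepsilon$. By Lemma 4 and (3), at all accessible points

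$$\Phi-\min\Phi\ge\varepsilon\,(\Phi(0)-\min\Phi),\qquad\|\nabla\Phi\|\ge\theta^K/\sqrt2\ge\varepsilon\|\nabla\Phi(0)\|.$$

The origin is accessible, so $\nabla\Phi(0)\ne0$. Now apply Lemma 1 to $4\mu\Phi$. The function $f=4\mu\,\Phi\circ U^*$ belongs to $\mathcal A(\mu,L)$, and the assertions of the theorem hold for $Kn^j$ rounds. ∎

**Remark 1.** For deterministic methods naming one point per round, dimension $C\kappa\ln\varepsilon^{-1}$ is enough. The functions obtained from Lemma 3 have at most $\kappa_j$ variables, and in Lemma 1 each new subspace can be taken exactly orthogonal to the points already named.

**Remark 2.** Theorems 1 and 2 determine the exponent of $\kappa$, but leave a factor $\kappa^{o(1)}$ undecided. Smoothness is measured here by $\|f''\|$ alone. No uniform bound is asserted for third derivatives, nor for the constant in condition (10) of [1]. The lower estimate applies a fortiori to Lipschitz operators satisfying Al'ber's condition without being potential, but we do not claim that it is sharp for them.
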